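# Path-by-Path Optimal On-line Learning of Slowly Drifting Rules in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning of a single-index rule whose direction follows an arbitrary deterministic path. The inputs are standard Gaussian, and the number of examples is at most proportional to the dimension $m\to\infty$. The output law is known and satisfies a uniqueness condition from batch learning, which holds for noisy linear regression, logistic regression and the perceptron with label noise.

For every path we determine the least logarithmic loss of a learner that knows the path up to a rotation. We then construct a polynomial-time learner, with no drift model and no initial estimate, that comes within any prescribed tolerance of this loss on all paths with sufficiently small average step. This gives the exact minimax loss under a speed limit of order $1/m$. For halfspaces that drift by $\Delta$ per example, the minimax error rate is asymptotically $c\sqrt{m\Delta}$, with an explicit $c\approx0.61$, when first $m\to\infty$ and then $m\Delta\to0$.

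## 1 Learning a Moving Rule

A *path* is a sequence $\theta=(\theta_1,\dots,\theta_n)$ of unit vectors in $\mathbf R^m$, fixed before the examples are drawn. The examples are independent, with

$$x_t\sim N(0,I_m),\qquad z_t=\theta_t\cdot x_t,\qquad y_t\sim P(\cdot\mid z_t),$$

where $P$ is a known kernel into a standard Borel space. After seeing $x_t$ and the earlier examples, a learner $\mathcal L$ announces a distribution $\hat p_t$ for $y_t$. Its cumulative excess loss is

$$D(\mathcal L,\theta)=\frac1m\sum_{t\le n}E\,\mathrm{KL}\big(P(\cdot\mid z_t)\,\|\,\hat p_t\big).$$

Until Section 4 we assume $n\le Tm$ with $T$ fixed. We write $\bar x_t=x_t/\sqrt m$, and $X$ is the matrix with rows $\bar x_t^T$.

Murata [1] showed that an annealed learning rate can match batch learning on a fixed rule, whereas a constant rate can follow steps and slow oscillations. Extending [2], he proposed adapting the rate to the environment. We ask whether one learner can be optimal in every slowly changing environment.

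A competitor that knows $\theta$ has zero loss, so we hide only the orientation of the path. For a uniformly random orthogonal matrix $U$, put

$$D^*(\theta)=\inf_{\mathcal L}E_U D(\mathcal L,U\theta)=\frac1m I(U;Y\mid X).\tag{1}$$

The learners in (1) have unlimited resources and may use the whole Gram matrix $K_{tt'}=\theta_t\cdot\theta_{t'}$, including its future entries. Every rotation-invariant learner loses at least $D^*(\theta)$ on $\theta$ itself. The infimum is attained by the Bayes predictor $\pi_t$, and

$$E_UD(\mathcal L,U\theta)-D^*(\theta)=\frac1m\sum_tE\,\mathrm{KL}(\pi_t\|\hat p_t).\tag{2}$$

By Pinsker's inequality, a learner that nearly attains (1) also gives nearly optimal decisions for every bounded loss.

Earlier work treats fixed rules, particular drift models, or orders of magnitude. The exact Bayes learning curve for a fixed rule was established in [3]. Statistical mechanics gives the performance of gradient-type rules under specified drifts [4, 5]. Message passing has been applied to Markov signals [6] and to finitely many regression vectors [7].

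For arbitrary drift of at most $\Delta$ per example, the error scale $\sqrt{m\Delta}$ goes back to [8]. For halfspaces with uniform inputs it is attained in polynomial time up to logarithms [9], and adaptation to unknown drift is studied in [9, 10]. For general margin distributions with label noise, there is evidence that the $\sqrt\Delta$ rate cannot be attained efficiently [11]. The error bounds of [8–11] are non-asymptotic. Ours are asymptotic, but they are exact and hold path by path.

## 2 Asymptotic Behavior of the Optimal Learning Curve

### 2.1 A Formula for Every Path

For $0<e\le1$, let $u\sim N(0,1-e)$, $z\mid u\sim N(u,e)$ and $y\sim P(\cdot\mid z)$. Define $h(0)=0$ and

$$h(e)=I(z;y\mid u),\qquad J(e)=e^{-2}E\big(E[z-u\mid u,y]\big)^2,\qquad h^*(r)=\max_{0\le e\le1}\{h(e)-re/2\}.$$

Put $j(s)=J(1/(1+s))$. We assume the following throughout.

**Condition (U).** $I(z;y)<\infty$, $J(1)>0$, and $j(s)/s$ is strictly decreasing on $(0,\infty)$.

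The last requirement says that the batch fixed-point equation $s=Tj(s)$ has one solution for every $T$. It excludes the fixed rules for which efficient optimal learning is conjectured to be impossible [3]. Appendix B verifies (U) for the examples in the abstract.

**Theorem 1.** *Let*

$$V(K)=\min_{r\in[0,\infty)^n}\Big\{\frac12\log\det\Big(I+\frac1m\,\mathrm{diag}(r)K\Big)+\frac1m\sum_th^*(r_t)\Big\}.\tag{3}$$

*Under (U), $D^*(\theta)-V(K)\to0$ as $m\to\infty$, uniformly over $n\le Tm$ and over all paths.*

All proofs are in Appendix A.

### 2.2 Fixed and Oscillating Rules

Let $n=Tm$. If $K$ is circulant, Lemma 2 below shows that a constant $r$ minimizes (3). For a fixed rule we therefore recover the batch formula of [3]:

$$V=\min_r\{\tfrac12\log(1+Tr)+Th^*(r)\}.$$

For $\theta_t=(\cos\omega t,\sin\omega t,0,\dots,0)$, with $0<\omega<\pi$ and a whole number of periods,

$$V=\min_r\{\log(1+Tr/2)+Th^*(r)\}.$$

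This value does not depend on the frequency. A gradient rule, by contrast, follows only frequencies small compared with its learning rate [1, Appendix C.2].

## 3 Adaptive Learning Rule

### 3.1 Algorithm for a Known Gram Matrix

We first simplify the labels.

**Lemma 1.** *(a) $J$ is continuous and nonincreasing, and $h(e)=\frac12\int_0^eJ$. Hence $h$ is concave, $eJ(e)\to0$ as $e\to0$, and $h(e)=\min_r\{re/2+h^*(r)\}$ for $e>0$, with the minimum attained at $r=J(e)$.*

*(b) Given $\alpha,e_0>0$, there is a randomized function $\tilde y$ of $y$ with finitely many values, each of conditional probability at least some $\gamma>0$, whose functions $\tilde J,\tilde h$ satisfy*

$$J/(1+\alpha)\le\tilde J\le J\ \text{ on }[e_0,1],\qquad h-\alpha\le\tilde h\le h.$$

*A prediction of $\tilde y$ with all probabilities at least $\gamma$ can be converted into a prediction of $y$ at an additional expected KL loss of at most $\alpha$.*

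Write $\tilde p_e(\cdot\mid u)$ for the law of $\tilde y$ when $z\sim N(u,e)$, and put $g(\tilde y,u,e)=\partial_u\log\tilde p_e(\tilde y\mid u)$. For $e\in[e_0,1]$, both $\log\tilde p$ and $g$ are bounded and Lipschitz in $(u,e)$.

We describe a path by *loadings*: a matrix $A$ with rows $a_t\in\mathbf R^R$, $|a_t|\le1$, such that $AA^T$ approximates $K$. Let $S$ be a set of at most $Tm$ training times. Let $\sigma\in[0,\sigma_+]$ be an auxiliary parameter, which is zero in the learner. For $r\in[0,\infty)^S$ define

$$\Lambda(r)=\sigma I+\frac1m\sum_{t\in S}r_ta_ta_t^T,\qquad e_t(r)=1-|a_t|^2+a_t^T(I+\Lambda(r))^{-1}a_t,$$

$$\Psi(r)=\frac12\log\frac{\det(I+\Lambda(r))}{(1+\sigma)^R}+\frac1m\sum_{t\in S}\Big\{\frac{r_t(1-|a_t|^2)}2+h^*(r_t)\Big\}.$$

The error $e_t$ is defined also for $t\notin S$. Put $F(r)_t=J(e_t(r))$ and $V_A(S,\sigma)=\inf\Psi$. Formula (3) is the case $a_t=\theta_t$, $\sigma=0$.

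**Lemma 2.** *There is $r_+$, depending only on $P,T,\sigma_+$, such that the following statements hold with $e_0=1/(1+\sigma_++Tr_+)$.*

*(a) $F$ has a unique fixed point $r^*$. It minimizes $\Psi$, and $J(1)\le r_t^*\le r_+$.*

*(b) $|V_A(S,0)-V_{A'}(S,0)|\le Tr_+^2\|AA^T-A'A'^T\|_F/m$.*

*Given $\beta\in(0,1]$, for every sufficiently small $\alpha$ there are an integer $k\ge1$ and $\kappa\in(0,1]$, independent of $m,R,A,S,\sigma$, with these properties.*

*(c) The iteration $r^0=0$, $r^{i+1}_t=\tilde J(e_t(r^i))$ stays below $r^*$, and $r^k\ge r^*/(1+\beta)$.*

*(d) If $\sigma=0$, $B$ is disjoint from $S$, $|B|\le\kappa m$ and $|S\cup B|\le Tm$, then*

$$\frac1m\sum_{t\in B}h(e_t(r^k))\le(1+\beta)^3\{V_A(S\cup B,0)-V_A(S,0)\}.$$

The iteration in (c) is realized by generalized approximate message passing [12, 7].

**Definition 1.** Put $\Lambda^i=\Lambda(r^i)$. Let $Z$ be an $m\times R$ matrix, equal to zero when $\sigma=0$. Start from $\hat W^0=Z/(1+\sigma)$ and $g^{-1}=0$. For $t\in S$, iterate

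$$\begin{aligned}
u_t^i&=\bar x_t^T\hat W^ia_t-a_t^T(I+\Lambda^i)^{-1}a_t\,g_t^{i-1},\qquad g_t^i=g(\tilde y_t,u_t^i,e_t(r^i)),\\
\hat W^{i+1}&=\Big(Z+\sum_{t\in S}g_t^i\bar x_ta_t^T+\hat W^i(\Lambda^{i+1}-\sigma I)\Big)(I+\Lambda^{i+1})^{-1}.
\end{aligned}$$

The output is $\hat W=\hat W^k$.

### 3.2 Algorithm for an Unknown Path

The rule of [1] adapts to the length of one averaged gradient. We use the inner products between averages taken at all pairs of times. They reveal the part of $K$ that matters. Pooling moment estimates from small groups of examples was used for mixed regression in [13].

**Definition 2.** Fix an integer $b$ and $\tau,\mu\in(0,1]$, and put $R=\lceil2T/\tau\rceil$. Divide time into groups of $b$ examples, and into blocks of $\lfloor\kappa m/b\rfloor$ groups. At the start of each block, let $S$ be the past and proceed as follows.

1. For each past group $c$, form $\hat\theta_c=b^{-1}\sum_{t\in c}\psi(\tilde y_t)x_t$, where $\psi(\tilde y)=E[z\mid\tilde y]/\tilde J(1)$. For $t\in c$ and $t'\in c'$, put $\hat K_{tt'}=\hat\theta_c\cdot\hat\theta_{c'}$ if $c\ne c'$, and zero otherwise.
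2. Take the $R$ largest eigenvalues $\lambda_i$ of $\hat K$. The columns of $\hat A$ are their unit eigenvectors multiplied by $\sqrt{(\lambda_i-\tau m)_+}$. Project each row of $\hat A$ onto the unit ball.
3. Compute $\hat W$ by Definition 1, with loadings $\hat A$ and $\sigma=0$. In the first block take $\hat W=0$.
4. Let $\mathcal N$ be a finite $\mu$-net of $\{(a,e):|a|\le1,\ e_0\le e\le1\}$. In the new block, predict by the Bayes mixture of $\tilde p_e(\cdot\mid\bar x_t^T\hat Wa)$ over $\mathcal N$, resetting the weights to uniform in each group. Convert this prediction by Lemma 1(b).

Let $\ell(\theta)=\sum_t|\theta_{t+1}-\theta_t|$ be the length of the path.

**Theorem 2.** *Assume (U), and fix $T$ and $\varepsilon>0$. There are $\delta>0$, $m_0$ and values of the constants above, depending only on $P,T,\varepsilon$, with the following property. For $m\ge m_0$ and $1/\delta\le b\le\delta m$, the learner of Definition 2 satisfies*

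$$D(\mathcal L,\theta)\le V(K)+\varepsilon$$

*for every $n\le Tm$ and every path with $\ell(\theta)\le\delta m/b$. It uses $O(m+m^2/b^2)$ amortized operations per example.*

We count real arithmetic and evaluations of fixed scalar functions, and charge cubic cost for diagonalization.

With $b=\lceil1/\delta\rceil$, one learner covers all paths of length at most a small constant times $m$. These include the fixed rule, any $o(m)$ abrupt changes, and oscillations of every sufficiently small frequency. If a constant bound on $\ell$ is given, we can take $b$ proportional to $m$. The cost is then $O(m)$ per example, as for gradient descent.

Some slowness is necessary. For the perceptron with $\theta_t=\pm\theta_1$ and independent random signs, the labels are unpredictable, although $V(K)$ equals its value for a fixed rule.

## 4 Worst-Case Drift

Call an infinite path *$v$-limited* if the angle between consecutive vectors is at most $v/m$. Define

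$$M_m(v)=\inf_{\mathcal L}\ \limsup_{n\to\infty}\ \sup_{\theta\ v\text{-limited}}\ \frac1n\sum_{t\le n}E\,\mathrm{KL}\big(P(\cdot\mid z_t)\|\hat p_t\big).$$

Here time tends to infinity at fixed dimension. Let

$$C(r,v)=\sup\Big\{\frac1{4\pi}\int\log(1+rf(\omega))\,d\omega:\ f\ge0\text{ even},\ \int f\le2\pi,\ \int\omega^2f\le2\pi v^2\Big\}.$$

**Theorem 3.** *Under (U), for every $v>0$,*

$$\lim_{m\to\infty}M_m(v)=M(v):=\inf_{r\ge0}\{C(r,v)+h^*(r)\}.$$

*For every $\varepsilon>0$ and all large $m$, a learner using $O(m)$ amortized operations per example has worst-case long-run loss at most $M(v)+\varepsilon$.*

Now let $y=\operatorname{sign}z$, flipped with known probability $\nu\in[0,\frac12)$. With $\phi,\Phi$ the standard normal density and distribution function, put

$$G(x)=\frac{(1-2\nu)^2\phi(x)^2}{\nu(1-\nu)+(1-2\nu)^2\Phi(x)\Phi(-x)},\qquad c_\nu=\frac1{\sqrt{2\pi}}\int G.$$

Consecutive halfspaces disagree with probability at most $\Delta$ exactly when the path is $\pi m\Delta$-limited. Define $\mathrm{err}_m(\Delta)$ in the same way as $M_m(\pi m\Delta)$, with $\Pr(\hat y_t\ne\operatorname{sign}z_t)$ as the loss.

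**Corollary 4.** *Let $m\to\infty$ with $m\Delta$ fixed, taking either the upper or the lower limit, and then let $m\Delta\to0$. In this limit,*

$$\frac{\mathrm{err}_m(\Delta)}{\sqrt{m\Delta}}\longrightarrow\sqrt{\frac8{3\pi^2c_\nu}}.$$

*The same limit is attained by learners using $O(m)$ amortized operations per example.*

For $\nu=0$, the number $1/(\pi c_0)\approx0.442$ is the constant in the batch learning curve of [14], and the limit is about $0.61$.

## 5 Conclusion

Under (U), the optimal learning curve of a moving rule is a function of its Gram matrix. On slowly moving paths, the relevant part of that matrix can be learned from the same examples at no first-order loss. In this setting there is thus no asymptotic conflict between efficiency on a fixed rule and optimal tracking.

The results require Gaussian inputs, a known output law, and a path that does not react to the examples. We have not estimated how large the dimension must be.

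## A Proofs of Lemmas and Theorems

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The event $\|X\|\le2+\sqrt T$ has probability tending to one.

### A.1 Proof of Lemma 1

(a) Observing $u$ amounts to observing $z$ in Gaussian noise at signal-to-noise ratio $s=1/e-1$. Let $w=\operatorname{Var}(z\mid u,y)$. The identities of [21, 15], applied conditionally on $y$, are

$$\partial_sI(z;u\mid y)=Ew/2,\qquad \partial_sEw=-Ew^2.$$

Since $h=I(z;y)+I(z;u\mid y)-I(z;u)$, we get $h'(e)=(e-Ew)/(2e^2)=J(e)/2$. Moreover

$$j(s)=(1+s)-(1+s)^2Ew,\qquad j'(s)=E\big(1-(1+s)w\big)^2\ge0.\tag{4}$$

Finally $h(e)=I(z;y)-I(u;y)\to0$ as $e\to0$, by lower semicontinuity of mutual information. The other claims follow from concavity.

(b) Let $c$ be the cell containing $y$ in a partition into $q$ cells of positive probability. Obtain $\tilde y$ by replacing $c$, with probability $q\gamma$, by a uniform cell.

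As $\gamma\downarrow0$, $\tilde J$ increases to the function associated with $c$. Along refining partitions that generate the Borel sets, that function increases to $J$ by martingale convergence. Dini's theorem gives the bound on $\tilde J$, and integration gives the bound on $\tilde h$.

To convert a prediction $\hat p$, spread the mass of each cell according to the marginal law of $y$. The expected KL loss is then

$$I(z;y)-I(z;c)+E[-\log\hat p(c)]-H(c\mid z).$$

The first difference is small for a fine partition. Replacing $c$ by $\tilde y$ changes the last two terms by $O(q\gamma\log(1/\gamma))$. ∎

### A.2 Proof of Lemma 2

We use monotonicity and sublinearity, as in [16]. The map $F$ is monotone, and $e_t\ge1/(1+\sigma_++T\rho)$ on $[0,\rho]^S$. Since $eJ(e)\to0$, there is $r_+\ge J(1)$ such that $F$ maps $[0,\rho]^S$ into $[J(1),\rho]^S$ for every $\rho\ge r_+$.

Put $\bar a=(a_t,\sqrt{1-|a_t|^2})$. Then

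$$1/e_t(r)=\min\{w^T\mathrm{diag}(I+\Lambda(r),1)\,w:\ w\cdot\bar a=1\}.$$

Thus $s_t=1/e_t-1$ is concave and nonnegative in $r$, and $s_t(\lambda r)\le\lambda s_t(r)$ for $\lambda\ge1$.

By (U), $j(\lambda s)<\lambda j(s)$ for all $\lambda>1$ and $s\ge0$. By compactness, for sufficiently small $\alpha\le1$,

$$r\le\lambda r',\quad r'\in[0,\rho]^S,\quad1+\beta\le\lambda\le\frac{2\rho}{J(1)}\quad\Longrightarrow\quad F(r)\le\frac{\lambda F(r')}{(1+\alpha)^2}.\tag{5}$$

(a) Monotone iteration from zero gives a fixed point $r^*\le r_+$. Applying (5) in both directions, with $\beta$ arbitrary, shows that the iteration converges to $r^*$ from every starting point.

The part of $\Psi$ that does not involve $h^*$ is concave, with partial derivatives $e_t/(2m)$. Bound it by its tangent at $r$. By Lemma 1(a), the resulting upper bound on $\Psi$ is minimized at $F(r)$. Hence $\Psi(F(r))\le\Psi(r)$, and iteration gives $\Psi(r^*)\le\Psi(r)$.

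(b) Put $N=\mathrm{diag}(r)^{1/2}AA^T\mathrm{diag}(r)^{1/2}/m$. The function $\Psi$ depends on $A$ only through $\frac12\operatorname{tr}(\log(I+N)-N)$. For $r\le r_+$, the gradient in $N$ has Frobenius norm at most $\operatorname{tr}N\le Tr_+$. By (a), both minima are attained in this range.

(c) Monotonicity gives $r^i\le r^*$. The ratios $\lambda_i=\max_tr_t^*/r_t^i$ satisfy $\lambda_1\le2r_+/J(1)$. By (5),

$$\lambda_{i+1}\le\max(\lambda_i,1+\beta)/(1+\alpha),$$

so a bounded number of iterations suffices.

(d) Let $r^\circ$ be the fixed point for $S\cup B$, and let $r'$ be its restriction to $S$. The tangent bound at $r^\circ$ gives

$$V_A(S\cup B,0)\ge V_A(S,0)+\frac1m\sum_{t\in B}h(e_t(r^\circ)).\tag{6}$$

Since $I+\Lambda(r^\circ)\preceq(1+\kappa r_+)(I+\Lambda(r'))$, we have $e_t(r')\le(1+\kappa r_+)e_t(r^\circ)$. For small $\kappa$, uniform continuity and positivity of $J$ on $[e_0,1]$ give $r'\le(1+\alpha)F(r')$.

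If $\lambda=\max_t r'_t/r_t^*$ were at least $1+\beta$, then (5) would give $r'\le\lambda r^*/(1+\alpha)$, a contradiction. Therefore $r'\le(1+\beta)^2r^k$. Taking also $\kappa r_+\le\beta$, we obtain $e_t(r^k)\le(1+\beta)^3e_t(r^\circ)$. Now use (6) and the concavity of $h$. ∎

### A.3 Behavior of the Iteration

**Lemma 3.** *Let $\sigma=0$ and $\|X\|\le2+\sqrt T$. Then $\|\hat W\|_F\le C\sqrt m$. Suppose that at most $dm$ labels are changed and that $A$ is replaced by loadings $A'$ with $\|A-A'\|_F^2\le dm$. Then $\hat W$ changes by at most $w(d)\sqrt m$ in Frobenius norm, where $w(d)\to0$ as $d\to0$. Neither $C$ nor $w$ depends on $m$ or $R$.*

*Proof.* The map $g\mapsto\sum_tg_t\bar x_ta_t^T$ and its adjoint $W\mapsto(\bar x_t^TWa_t)_t$ have norm at most $\|X\|$. Since $g$ is bounded, the first claim follows.

Changing $A$ changes the value of the first map by at most $C\|A-A'\|_F$. It changes the value of the adjoint, in $\ell_1$ norm, by at most $\|X\|\|W\|_F\|A-A'\|_F$. At each iteration we also have

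$$\begin{aligned}
\|\Lambda-\Lambda'\|&\le m^{-1}\textstyle\sum_t(|r_t-r_t'|+2r_+|a_t-a_t'|),\\
|e_t-e_t'|&\le2|a_t-a_t'|+\|\Lambda-\Lambda'\|,\\
|g_t-g_t'|^2&\le C(|u_t-u_t'|+|e_t-e_t'|+1\{\tilde y_t\ne\tilde y_t'\}).
\end{aligned}$$

The function $\tilde J$ is bounded and uniformly continuous on $[e_0,1]$. Induction over the $k$ iterations proves the second claim. ∎

In the *factor model* with loadings $A$, the labels $\tilde y_t$ are generated from

$$z_t=\bar x_t^TWa_t+\sqrt{1-|a_t|^2}\,\zeta_t,$$

and $Z=\sigma W+\sqrt\sigma W'$. The entries of $W,W',\zeta$ are independent standard normal variables.

**Lemma 4.** *Fix $R$ and $\sigma$. In the factor model, along any sequence of $A,S$ with $m\to\infty$, both $\hat W^T\hat W/m$ and $W^T\hat W/m$ equal $\Lambda^k(I+\Lambda^k)^{-1}+o(1)$ in probability.*

*Proof.* We use the state evolution theorem of [17, Theorem 1 and §3.5] and [18, §3]. Let $X$ have independent $N(0,1/m)$ entries, with $n/m\to T$. Let $\mathsf f^i,\mathsf g^i$ be Lipschitz maps of fixed dimension, applied to each row together with its side data. The side data are independent of $X$, and their empirical laws converge with second moments. Starting from $\mathsf V^0=0$ and $\mathsf g^{-1}=0$, let

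$$\mathsf U^i=X\mathsf f^i(\mathsf V^i)-\mathsf g^{i-1}(\mathsf U^{i-1})\mathsf B_i^T,\qquad\mathsf V^{i+1}=X^T\mathsf g^i(\mathsf U^i)-\mathsf f^i(\mathsf V^i)\mathsf C_i^T.$$

Here $\mathsf B_i,\mathsf C_i$ are the sums of the row Jacobians of $\mathsf f^i,\mathsf g^i$, divided by $m$. The theorem states that the joint empirical laws of rows and side data converge in probability, with second moments. In the limit, $\mathsf U^i$ and $\mathsf V^{i+1}$ are centered Gaussian and independent of the side data, with covariances $E\,\mathsf f^i\mathsf f^{iT}$ and $T\,E\,\mathsf g^i\mathsf g^{iT}$.

Pad $S$ with zero loadings, and pass to a subsequence on which the empirical law of the loadings converges. Take $\mathsf f^i=(W,\hat W^i)$ and $\mathsf g^i_t=(0,g_t^ia_t)$.

The claim holds at iteration zero. If it holds at iteration $i$, then in the limit $u_t^i\sim N(0,1-e)$ and $z_t\mid u_t^i\sim N(u_t^i,e)$, where $e=e_t(r^i)$. The score identities are

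$$Eg^2=-E\partial_ug=E[g\,(z-u)]/e=\tilde J(e).$$

By Gaussian integration by parts, the third expression is the mean derivative in $z$. The first factor in the formula for $\hat W^{i+1}$ is therefore asymptotically $W\Lambda^{i+1}$ plus independent noise with rows $N(0,\Lambda^{i+1})$. This gives the claim at iteration $i+1$.

The labels are not Lipschitz functions of $z$, so this argument needs an approximation. Write the indicator vector of $\tilde y$ as a function of $z$ and an independent uniform variable. Approximate it in $L^2$ by bounded smooth Lipschitz functions, and extend $g$ linearly in this vector. The theorem applies to each approximation. Since $\operatorname{Var}(z\mid u)$ stays positive, the integration-by-parts formula shows inductively that the coefficients and covariances converge to those above. The estimates of Lemma 3, with constants now depending on $R,\sigma$, show that the iterates converge as well. ∎

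### A.4 Reduction to the Factor Model

**Lemma 5.** *Suppose $\|K-AA^T\|_F\le dm$. The labels $\tilde y_t$ of the path $U\theta$ and those of the factor model can be coupled, with the same $X$, so that on average at most $(w(d)+o(1))m$ of them differ. Here $w(d)\to0$ as $d\to0$, and the bound is uniform in $R,A,\theta$.*

*Proof.* Chatterjee and Meckes [19] proved the following. If $\operatorname{tr}(B_iB_j^T)=m\delta_{ij}$ for $i,j\le q$, then $(\operatorname{tr}B_iU)_{i\le q}$ is within Wasserstein-1 distance $\sqrt2q/(m-1)$ of $N(0,I_q)$.

Given $X$, the vector $(x_t^TU\theta_t)_t$ is linear in $U$. Its covariance is the entrywise product $\Gamma=(XX^T)\circ K$, and $\|\Gamma\|\le\|X\|^2$ by Schur's inequality. After orthonormalizing the linear forms, we find that this vector is within Wasserstein-1 distance $C\|X\|$ of $N(0,\Gamma)$.

In the factor model, the conditional law is $N(0,\Gamma^\circ)$, where

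$$\Gamma^\circ=(XX^T)\circ(AA^T)+\mathrm{diag}(1-|a_t|^2).$$

The entries of $XX^T-I$ have second moment at most $2/m$, so $E\|\Gamma-\Gamma^\circ\|_F^2\le2d^2m$. The Powers–Størmer inequality gives

$$\|\Gamma^{1/2}-\Gamma^{\circ\,1/2}\|_F^2\le\|\Gamma-\Gamma^\circ\|_1\le\sqrt n\,\|\Gamma-\Gamma^\circ\|_F.$$

We thus obtain a coupling with $m^{-1}E\sum_t|z_t-z_t^\circ|\le C\sqrt d+o(1)$.

Each $z_t$ is standard normal, and $z_t^\circ$ converges to that law in total variation, uniformly in $t$. Approximate the label probabilities by Lipschitz functions in $L^1(N(0,1))$, and couple each pair of labels maximally. ∎

**Lemma 6.** *Let $S$ be the past, let $B$ be the next block, and restrict $K$ to $S\cup B$. Let $R=\lceil2T/\tau\rceil$.*

*(a) There are loadings $A$ with rows $(a_t,a_t')\in\mathbf R^{2R}$ such that*

$$\|K-AA^T\|_F\le C\tau^{1/4}m,$$

*where $C$ depends only on $T$. We have $a_t'=0$ on $S$, and $a_t=L\theta_t$ for a contraction $L$. The matrix $A_S$ with rows $a_t$, $t\in S$, satisfies $A_SA_S^T=(K_{SS}-\tau mI)_+$.*

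*(b) Under the restrictions on $b$ and $\ell$ in Theorem 2, $m^{-1}E\min_O\|\hat A-A_SO\|_F^2$ tends to zero uniformly as $\delta\to0$ with $\tau$ fixed. The minimum is over orthogonal matrices.*

*Proof.* (a) Let $\lambda_i,w_i$ be the eigenvalues, in decreasing order, and unit eigenvectors of $\sum_{t\in S}\theta_t\theta_t^T$. Give $L$ the rows $\sqrt{1-\tau m/\lambda_i}\,w_i^T$ for $\lambda_i>\tau m$, padded with zeros to $R$ rows.

The matrix $N_{tt'}=\theta_t^T(I-L^TL)\theta_{t'}$ is positive semidefinite, and $\|N_{SS}\|\le\tau m$. Hence $\|N_{SB}\|\le\sqrt{\tau T}\,m$. On $B$, choose vectors $a_t'$ with Gram matrix $(N_{BB}-\tau mI)_+$.

The rows of $A$ then have norm at most one, and

$$\|K-AA^T\|\le(\tau+\sqrt{\tau T})m,\qquad\|K-AA^T\|_1\le2Tm.$$

The product of these two norms bounds the squared Frobenius norm.

(b) We have $E\psi(\tilde y_t)x_t=\theta_t$. Thus $\hat\theta_c=\bar\theta_c+\xi_c$, where $\bar\theta_c$ is the group average. The $\xi_c$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt b$ in every direction. Let $\bar\Theta,\Xi$ be the matrices with these $q\le Tm/b$ columns.

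By the usual net argument, a $p\times q$ matrix with independent centered columns of sub-Gaussian norm at most $s$ has expected norm at most $Cs(\sqrt p+\sqrt q)$. Consequently

$$E\|\Xi\|\le C\sqrt{m/b},\qquad E\|\bar\Theta^T\Xi\|\le Cmb^{-3/2}.$$

The off-diagonal part of $\Xi^T\Xi$ is four times the average of its $I\times I^c$ part over uniform subsets $I$. Condition on the columns in $I$ and apply the same bound. This shows that the off-diagonal part also has expected norm at most $Cmb^{-3/2}$.

Passing from groups to examples multiplies operator norms by $b$. The omitted diagonal of $\bar\Theta^T\bar\Theta$ contributes at most $b$. Finally, $\sum_t|\theta_t-\bar\theta_{c(t)}|^2\le2b\ell$. Altogether,

$$E\|\hat K-K_{SS}\|\le C\big(mb^{-1/2}+b+\sqrt{mb\ell}\big)\le C\sqrt\delta\,m.$$

With probability $1-O(\delta^{1/4})$, this norm is at most $\delta^{1/4}m$. On that event, if $\delta^{1/4}\le\tau/2$, at most $R$ eigenvalues of $\hat K$ exceed $\tau m$.

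Approximate $x\mapsto\sqrt{(x-\tau)_+}$ uniformly by polynomials on $[-T-1,T+1]$. Its values at $\hat K/m$ and $K_{SS}/m$ are then seen to be close in operator norm. Both have rank at most $R$, so they are close in Frobenius norm. To conclude, use

$$\min_O\|A'-AO\|_F\le\|(A'A'^T)^{1/2}-(AA^T)^{1/2}\|_F.$$

Projecting rows onto the unit ball cannot increase the distance to $A_SO$. On the exceptional event, the squared distance is at most $4Tm$. ∎

### A.5 Proof of Theorem 1

Choose the constants in the order

$$\sigma_+,\quad\beta,\quad\alpha\ (\text{with }k,\kappa,\tilde y),\quad\tau,\quad\mu,\quad\delta,$$

and then take $m$ large. Below, $\epsilon$ denotes any error that these choices make arbitrarily small, uniformly in the path. For the $o(1)$ terms, uniformity follows by arguing along an arbitrary sequence of paths. Put $\tilde H=H(\tilde y\mid z)$.

*Lower bound.* Take $A$ from Lemma 6(a), with $S=\{1,\dots,n\}$ and $B$ empty, and discard the zero columns $a'$. Write $V_\sigma=V_A(S,\sigma)$, and let $Y^\circ$ be the labels of the factor model. Data processing, Lemma 5 and Fano's inequality give

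$$\begin{aligned}D^*(\theta)&\ge\frac{H(Y^\circ\mid X)-n\tilde H}m-\epsilon\\&\ge\frac1m\sum_th(1-|a_t|^2)+\frac1mI(W;Y^\circ\mid X)-\epsilon.\end{aligned}\tag{7}$$

The second line uses $H(y_t^\circ\mid x_t,W)-\tilde H=\tilde h(1-|a_t|^2)+o(1)$.

We bound the information by integrating the error of the algorithm, as in [20]. Let $\mathrm{mmse}(\sigma)$ be the least mean squared error for $W$ given $X,Y^\circ$ and $Z=Z_\sigma$. By data processing and the vector I–MMSE identity [21],

$$\begin{aligned}I(W;Y^\circ\mid X)&\ge I(W;Z_{\sigma_+})-I(W;Z_{\sigma_+}\mid X,Y^\circ)\\&=\frac12\int_0^{\sigma_+}\Big(\frac{mR}{1+\sigma}-\mathrm{mmse}(\sigma)\Big)d\sigma.\end{aligned}$$

Estimate $W$ by $\hat W$, replaced by zero if $\|\hat W\|_F^2>2mR$. Lemmas 4 and 2(c) give

$$\frac{\mathrm{mmse}(\sigma)}m\le\operatorname{tr}(I+\Lambda^k)^{-1}+o(1)\le\operatorname{tr}(I+\Lambda(r^*))^{-1}+\frac{\beta Tr_+}{(1+\sigma)^2}+o(1).$$

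The function $V_\sigma$ is Lipschitz. Since $r^*$ minimizes $\Psi$, for almost every $\sigma$,

$$2\,\partial_\sigma V_\sigma=\operatorname{tr}(I+\Lambda(r^*))^{-1}-R/(1+\sigma).$$

Bounded convergence now yields $m^{-1}I(W;Y^\circ\mid X)\ge V_0-V_{\sigma_+}-\epsilon$.

By $\log\det(I+N)\le\operatorname{tr}N$, Lemma 1(a) and the subadditivity of $h$,

$$V_{\sigma_+}\le\frac1m\sum_th(1-|a_t|^2)+Th\Big(\frac1{1+\sigma_+}\Big).$$

Substituting in (7) and using Lemma 2(b), we get $D^*(\theta)\ge V(K)-\epsilon$.

*Upper bound.* Use blocks of length between $\kappa m/2$ and $\kappa m$, except that the last may be shorter. Their number is at most $2T/\kappa+1$, which is fixed before $\tau$.

Consider the following *reference learner*, which knows $K$. In each block it takes $A$ from Lemma 6(a) and runs Definition 1 on the past. It predicts $\tilde p_{e_t}(\cdot\mid u_t)$, where $u_t=\bar x_t^T\hat Wa_t$ and $e_t=e_t(r^k)$. The coordinates $a_t'$ affect neither $u_t$ nor $e_t$, because they vanish on $S$.

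In the factor model, a new input is independent of $(W,\hat W)$. By Lemma 4, asymptotically $u_t\sim N(0,1-e_t)$ and $z_t\mid u_t\sim N(u_t,e_t)$. The expected logarithmic loss is therefore $\tilde H+\tilde h(e_t)+o(1)$.

Apply Lemma 5 on $S\cup B$, and then Lemma 3. Their bounds do not depend on $R$, and the loss is bounded and Lipschitz. Hence the total expected loss in the block under $U\theta$ differs from that in the factor model by at most $\epsilon m$.

Now sum Lemma 2(d) over the blocks. By Lemma 2(b), each $V_A$ may be replaced by its value for the exact Gram matrix, and the sum then telescopes. Since $V(K)\le Th(1)$, we obtain

$$V(K)-\epsilon\le D^*(\theta)\le D(\text{reference},\theta)\le\frac1m\sum_th(e_t)+\epsilon\le V(K)+\epsilon.\tag{8}$$

This proves the theorem. ∎

### A.6 Proof of Theorem 2

The learner is rotation invariant, so we may replace $\theta$ by $U\theta$. We compare it with the reference learner on the same blocks.

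Replacing $A$ by $AO$ in Definition 1 replaces the output by $\hat WO$. Thus Lemmas 6(b) and 3 show that, with probability $1-\epsilon$,

$$\|\hat W-\hat W_{\rm ref}O\|_F\le\epsilon\sqrt m$$

for some orthogonal $O$. Lemma 3 is deterministic, so it does not matter that $\hat A$ was computed from the same data. Consequently, the predictions with parameters $(O^Ta_t,e_t)$ have total expected loss within $\epsilon m$ of that of the reference learner.

Within a block, these parameters are Lipschitz functions of $\theta_t$, with an absolute constant. In each group, replace them by the net point nearest to their first value. Let $\ell_c$ be the length of the path inside group $c$. On the event $\|X\|\le2+\sqrt T$ we have $\sum_t|\hat W^T\bar x_t|^2\le Cm$. By Cauchy–Schwarz, the loss in the block increases by at most

$$C\sum_t\big(\mu+\min(\ell_{c(t)},2)\big)\big(1+|\hat W^T\bar x_t|\big)\le C(\mu+\sqrt\delta)m.$$

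For every data sequence, the mixture loses at most $\log|\mathcal N|$ more in a group than the best net point. Summed over the groups, this is at most $(T\delta m+1)\log|\mathcal N|$. Exceptional events contribute at most $\epsilon m$, because the loss is bounded. Lemma 1(b) and (8) now give the stated bound.

There are $O(1)$ blocks. In each, Definition 1 and the predictions cost $O(m^2)$ operations. The matrix $\hat K$ is represented by a matrix of order $O(m/b)$, which is formed and diagonalized in $O(m^3/b^2)$ operations. ∎

### A.7 Proof of Theorem 3

*Upper bound.* Let $T$ be an integer and $n=Tm$. Let $c_j(t)\propto\cos(\pi j(t-\frac12)/n)$, $0\le j<n$, be the orthonormal cosine basis, and put $f_j=c_j^TKc_j/m$. This basis diagonalizes the sum of squared increments. For a $v$-limited path, therefore,

$$\sum_jf_j=T,\qquad\sum_j\Big(2m\sin\frac{\pi j}{2n}\Big)^2f_j\le Tv^2.$$

The $f_j$ with $j>\sqrt m$ have sum $O(1/m)$. For $1\le j\le\sqrt m$, put $f=f_j$ on $\pi(j-1)/T<|\omega|\le\pi j/T$. After multiplication by $1-o(1)$, this function is admissible for $C(r,v)$. Taking constant $r$ in (3), Hadamard's inequality gives

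$$V(K)\le\tfrac12\log(1+rT)+T\{C(r,v)+h^*(r)\}+o(1).\tag{9}$$

Restart the learner of Theorem 2 every $Tm$ examples, with $b=\lfloor\delta m/(1+vT)\rfloor$. Each epoch has path length at most $vT$, so the theorem applies. Taking $T$ large proves the upper bound and the claim on cost.

*Lower bound.* Put

$$Q(f,r)=\frac1{4\pi}\int\log(1+rf)+h^*(r).$$

Let $\mathcal F$ consist of the admissible step functions that have bounded support, vanish near zero, and jump only at rational multiples of $2\pi$. This set is convex and is $L^1$-dense among the admissible functions. The function $Q$ is continuous, and concave in $f$.

It is also quasiconvex in $r$. This is clear for $f=0$. Otherwise put $e(r)=\frac1{2\pi}\int f/(1+rf)$. Almost everywhere, $2\partial_rQ=e(r)-e^*(r)$, where $e^*(r)$ attains the maximum defining $h^*(r)$. The derivative is thus nonpositive when $J(e(r))>r$, and nonnegative when $J(e(r))<r$. As in A.2, $1/e(r)-1$ is concave and nonnegative. By (U), $J(e(r))/r$ is strictly decreasing, which proves quasiconvexity.

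Sion's minimax theorem now gives $\sup_{\mathcal F}\min_{r\le\rho}Q\ge M(v)$ for every $\rho$. Also $Q(f,r)\ge Q(f,\rho)-h^*(\rho)$ for $r\ge\rho$, and $h^*(\rho)\to0$ as $\rho\to\infty$. For every $\varepsilon>0$, some $f\in\mathcal F$ therefore satisfies $\inf_rQ(f,r)\ge M(v)-\varepsilon$.

Choose a large integer $T$ such that $f$ has a constant value $f_j$ on each interval $(\omega_j,\omega_{j+1})$, where $\omega_j=2\pi j/T$. For each $j\ge1$ with $f_j>0$, give $\theta_t$ the two coordinates

$$\sqrt{2f_j/T}\,\big(\cos(\omega_jt/m),\ \sin(\omega_jt/m)\big).$$

Add one constant coordinate to make the norm one. This path is $v$-limited. For $n=Tm$ its Gram matrix is circulant, and each frequency gives $K/m$ the eigenvalue $f_j$ twice. The unique fixed point is constant by symmetry, so

$$V(K)\ge T\inf_rQ(f,r)\ge T(M(v)-\varepsilon).\tag{10}$$

Concatenate independently rotated copies of this segment, joining them by geodesics of $\lceil\pi m/v\rceil$ steps. The Bayes loss is the mutual information between the path and the labels, given the inputs. Discarding the labels on the geodesics cannot increase it. By independence, it is therefore at least $mD^*(\theta)$ per segment. Apply Theorem 1 and (10), and let $T\to\infty$ and $\varepsilon\to0$. ∎

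### A.8 Proof of Corollary 4

By Appendix B, $J(e)\sim c_\nu/\sqrt e$ as $e\to0$. Hence $h(e)\sim c_\nu\sqrt e$, and $h^*(r)\sim c_\nu^2/(2r)$ as $r\to\infty$.

Without the constraint $\int f\le2\pi$, pointwise Lagrange maximization in $C(r,v)$ gives

$$f(\omega)=\frac1r\Big(\frac{\Omega^2}{\omega^2}-1\Big)_+,\qquad\Omega^3=\frac{3\pi rv^2}2,$$

with value $\Omega/\pi$. Rescaling frequency by $\Omega$ and truncating near zero shows that the omitted constraint is asymptotically irrelevant when $r/v\to\infty$. As $v\to0$, near-minimizing values of $r$ tend to infinity, because $h^*$ is positive. Therefore

$$M(v)\sim\min_r\Big\{\Big(\frac{3rv^2}{2\pi^2}\Big)^{1/3}+\frac{c_\nu^2}{2r}\Big\}=\sqrt{\frac{8c_\nu v}{3\pi}}.\tag{11}$$

We next convert logarithmic loss into error rate on a segment of length $Tm$. Take $\tilde y$ to be $y$ with a slightly larger flip probability $\tilde\nu$. By (2), (8) and Theorem 2, the Bayes, reference and adaptive predictions are within $\epsilon$ of each other in average total variation.

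The Bayes error on $y_t$ is $E\min_y\pi_t(y)$. In the factor model,

$$E\min_y\tilde p_{e_t}(y\mid u_t)=\tilde\nu+(1-2\tilde\nu)\frac{\arcsin\sqrt{e_t}}\pi+o(1).$$

The integrand on the left is Lipschitz in $u_t$, so its time average transfers to $U\theta$ as in A.5. Thus both the Bayes decision and the adaptive decision disagree with $\operatorname{sign}z_t$ at rate

$$\frac1n\sum_t\frac{\arcsin\sqrt{e_t}}\pi\pm\epsilon.\tag{12}$$

The errors $e_t$ are uniformly small after an initial period. Fix an integer $T_0$ and a time $t>(T_0+1)m$, and consider the last $T_0m$ examples of $S$. Their vectors are within $v(T_0+1)$ of $\theta_t$, and their loadings are equally close to $a_t$. Applying $\|N_{SS}\|\le\tau m$ from Lemma 6 to their average gives

$$\sqrt{1-|a_t|^2}\le\sqrt{\tau/T_0}+v(T_0+1).$$

Since $r^k\ge J(1)/2$, it follows that

$$e_t\le\frac1{1+T_0J(1)/2}+o(1)\qquad\text{as }v,\tau\to0,$$

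uniformly in $T$ and in the path.

Choose $T_0$ large, then $v$ small, then $T$ large, and finally the constants of A.5. The initial period is negligible. Outside it, $\pi^{-1}\arcsin\sqrt{e_t}$ is within a factor arbitrarily close to one of $h(e_t)/(\pi c_\nu)$. By (8), the rate (12) is accordingly $V(K)/(\pi c_\nu T)$, up to that factor and an arbitrarily small additive error.

For the upper bound, use (9) and the restarted learner. For the lower bound, use (10) and the concatenated path. The labels on the geodesics have entropy at most $\lceil\pi m/v\rceil\log2$ per segment. By the chain rule and Pinsker's inequality, they reduce the Bayes error rate by only $O((vT)^{-1/2})$.

The minimax rate is therefore asymptotic to $M(v)/(\pi c_\nu)$. Substitute (11) and $v=\pi m\Delta$. ∎

## B Output Laws Satisfying Condition (U)

**Log-concave likelihoods.** Suppose that $I(z;y)<\infty$, that $E[z\mid y]$ is not almost surely zero, and that the likelihood is log-concave in $z$. The Brascamp–Lieb inequality gives $w\le1/(1+s)$ in (4). Hence

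$$\partial_s\frac{j(s)}{1+s}=-Ew+(1+s)Ew^2\le0.$$

Since $j>0$, the ratio $j(s)/s$ is strictly decreasing. This covers logistic regression and linear regression with Gaussian noise.

**The perceptron with label noise.** This likelihood is not log-concave when $\nu>0$. Computing the score directly gives

$$\frac{j(s)}{1+s}=E\,G(\sqrt s\,\xi),\qquad\xi\sim N(0,1).$$

The Mills ratio $\Phi(-x)/\phi(x)=\int_0^\infty e^{-xt-t^2/2}dt$ is log-convex. Thus $\Phi(x)\Phi(-x)/\phi(x)^2$ is even and log-convex, and so it increases with $|x|$. The same is true of $\phi(x)^{-2}$. Therefore $G$ decreases with $|x|$, and (U) follows.

Finally, $\sqrt s\,E\,G(\sqrt s\,\xi)\to c_\nu$ as $s\to\infty$, which gives $J(e)\sim c_\nu/\sqrt e$.
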